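\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Tower}{\textsf{DifferenceTower}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\var}{\mathbb{V}}
\newcommand{\Fs}{\mathcal{F}_*}
\newcommand{\Fd}{\mathcal{F}_\Delta}
\newcommand{\Fp}{\mathcal{F}_{p,K}}

\title{Second Differences in Data Sketches:\\ Universal Moment Estimation in Optimal Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A turnstile stream builds an integer vector $\x\in[-M,M]^n$ by additions and subtractions. A \emph{universal} sketch must estimate the moment $\sum_v f(\x_v)$ for a function $f$ that it learns only at query time. Wang's harmonic sketch does this in $O(\epsilon^{-2}\log^2(nM/\epsilon))$ bits when $f$ is a positive, or well-conditioned signed, combination of $x^2$ and the harmonics $1-\cos(\gamma x)$, and the nonzero values of $f$ drop at most polynomially.

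\medskip
We give a sketch of $O(\epsilon^{-2}\log(2+\epsilon^2n)\log(nM))$ bits that needs neither hypothesis. It handles every even $f$ with $f(0)=0$ and
\[
|f(x+y)+f(x-y)-2f(x)|\le 2f(y).
\]
This class contains all positive harmonic combinations and all subadditive functions, including some for which the harmonic and sampling bounds are polynomially large. The same sketch handles all monotone functions with a fixed growth exponent below two.

\medskip
We also prove matching lower bounds. For $M=n^{\Theta(1)}$ and $n^{-0.49}\le\epsilon\le1/320$, universal estimation takes $\Theta(\epsilon^{-2}\log^2 n)$ bits, for our class and for Wang's. Being correct on all positive harmonic combinations \emph{simultaneously} takes $\Theta(\epsilon^{-2}\log^3 n)$ bits.
\end{abstract}

\section{Introduction}

A turnstile stream is a list of updates $(v,z)\in[n]\times\Z$, each of which adds $z$ to coordinate $v$ of an initially zero vector. We assume that the final vector $\x$ lies in $[-M,M]^n$, where $n,M\ge2$. For an even function $f:\Z\to[0,\infty)$ with $f(0)=0$, the \emph{$f$-moment} is
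\[
f(\x)=\sum_{v\in[n]}f(\x_v).
\]
For $\epsilon\in(0,1)$, a number $V$ is a \emph{$(1\pm\epsilon)$-approximation} if $|V-f(\x)|\le\epsilon f(\x)$. A sketch is \emph{universal} for a class of functions if it is built without knowing $f$ and, for each $\x$ and each $f$ in the class, yields such an approximation with probability at least $2/3$. Space means the size of the sketch. The description of $f$ and the cost of evaluating it at query time are not counted. The study of general moments goes back to \cite{AMS}, and universal sketches have been built in two ways.

\paragraph{Sampling.} One can recover selected coordinates and apply $f$ to them. The coordinates are either uniform samples of the support \cite{BC} or heavy hitters of subsampled vectors \cite{IW,BO,BCWY}. As tabulated in \cite{Wang}, for $M=\mathrm{poly}(n)$ these schemes use $\epsilon^{-2}\log^2n$ and $\epsilon^{-2}\log^6n\log\log n$ bits respectively, times an overhead that depends on $f$. Both overheads are at least $f(1)/f(M)$, and the first is also at least $f(M)/f(1)$.

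\paragraph{Harmonic decomposition.} Let $f_\gamma(x)=1-\cos(\gamma x)$, and let $\Fs$ consist of the finite-valued functions
\[
f(x)=cx^2+\int_0^\infty f_\gamma(x)\,\nu(d\gamma),\qquad c\ge0,\quad \nu\text{ a positive measure}.
\]
Put $C_f=\int\min(\gamma^2,1)\,\nu(d\gamma)$, and let $\xi(f,M)$ be the least positive value of $f$ on $[M]$. The main theorem of Wang \cite{Wang} gives, with a random oracle, a sketch of $O(\epsilon^{-2}\log^2(nM/\epsilon))$ bits. It is universal for the $f\in\Fs$ with $C_f/\xi(f,M)\le\mathrm{poly}(nM/\epsilon)$. Under a similar condition it also covers differences $f-g$ of members of $\Fs$. If $f+g\le H(f-g)$ on $[M]$, the space is then multiplied by $H^2$.

\medskip
That theorem raises two questions.
\begin{description}
\item[Question 1: Which functions fit in this space?] A harmonic decomposition is a strong requirement. Even a subadditive function can force $H^2=M^{1-o(1)}$ (Appendix~\ref{app:leg}), and the condition on $C_f/\xi$ excludes part of $\Fs$ itself.
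\begin{center}\emph{Is harmonic structure needed to reach $O(\epsilon^{-2}\log^2n)$ bits?}\end{center}
\item[Question 2: Is this space necessary?] A single moment $|x|^p$ with $0<p\le2$ needs only $O(\epsilon^{-2}\log n)$ bits \cite{AMS,Indyk,KNW}.
\begin{center}\emph{Must a universal sketch pay a second logarithm?}\end{center}
\end{description}

\paragraph{Our Contribution: An Optimal Sketch from Finite Differences.} The answers are no and yes, respectively. The \Tower{} sketch replaces the harmonic hypothesis by one elementary inequality and puts no restriction on how small $f$ can get. Its space bound is never larger than Wang's, and it is optimal up to a constant factor whenever $M\ge n^{\Omega(1)}$ and $2/\sqrt n\le\epsilon\le1/320$. We also show that correctness for all of $\Fs$ at once costs exactly one more logarithm in the usual range of parameters.

\subsection{Insight: How Much Does a Collision Cost?}\label{sec:insight}

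Keep each coordinate of $\x$ independently with probability $t$, give the kept coordinates independent uniform signs, and call their sum $S_t$. Write
\[
\psi(t)=\E f(S_t),\qquad \phi(t)=\psi(t)/t.
\]
Collisions disappear as $t\to0$, so $\phi(t)\to f(\x)$. However, $f(S_t)/t$ has a huge variance for small $t$. We therefore start from a constant $t$ and add one correction for each halving of $t$.

Merging two cells with contents $x$ and $y$ under a random sign loses, on average,
\[
D(x,y)=f(x)+f(y)-\tfrac12\bigl(f(x+y)+f(x-y)\bigr).
\]
For disjoint samples $A,B$ of rate $t$ we have $\phi(t)-\phi(2t)=\E D(A,B)/(2t)$. If $D\ge0$, these corrections are nonnegative, and their sum over all dyadic $t$ is at most $f(\x)$.

\paragraph{The key insight.} A nonnegative function with small second differences must change slowly wherever it is small. Applied to $D(\cdot,y)$, this lets us charge the \emph{variance} at a level to the \emph{mean} loss at that level. The $\log n$ levels then share one budget, and the total variance is $O(f(\x)^2)$. Rare collisions of heavy coordinates need separate care, and we suppress them by taking one more difference.

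\subsection{Organization}
Section~\ref{sec:tech} states the results. Section~\ref{sec:diff} collects the inequalities on differences, and Section~\ref{sec:tower} defines and analyzes the sketch. The upper bounds are assembled in Section~\ref{sec:main}, and the lower bounds are proved in Section~\ref{sec:lower}. The appendices contain two example functions and two auxiliary lemmas.

\section{Technical Introduction \& Related Work}\label{sec:tech}

We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. The symbols $\sigma_i$ denote independent uniform signs.

\subsection{Two Classes of Functions}

\begin{definition}
Let $f:\Z\to[0,\infty)$ be even with $f(0)=0$. It is \emph{subadditive} if $f(x+y)\le f(x)+f(y)$ for all $x,y\in\Z$. We write $f\in\Fd$ if
\begin{equation}\label{eq:class}
|f(x+y)+f(x-y)-2f(x)|\le 2f(y)\qquad\text{for all }x,y\in\Z.
\end{equation}
For $1\le p<2$ and $K\ge1$, we write $f\in\Fp$ if $f^{1/p}$ is subadditive and
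\begin{equation}\label{eq:type}
\E f\Bigl(\sum_i\sigma_ix_i\Bigr)\le K\sum_if(x_i)\qquad\text{for every finite list of integers }x_i.
\end{equation}
\end{definition}

Condition \eqref{eq:class} says that, for every step $y$, the second difference of $f$ is largest in magnitude at the origin. Condition \eqref{eq:type} is the Rademacher type inequality for the length function $f^{1/p}$.

\begin{lemma}\label{lem:member}
The class $\Fd$ contains $\Fs$ and every subadditive function. For $1\le p<2$, if $f(x)$ is nondecreasing and $f(x)/x^p$ is nonincreasing on the positive integers, then $f\in\mathcal F_{p,2}$.
\end{lemma}
\begin{proof}
We have $f_\gamma(x+y)+f_\gamma(x-y)-2f_\gamma(x)=2\cos(\gamma x)f_\gamma(y)$, and $x^2$ satisfies \eqref{eq:class} with equality. Positive combinations preserve \eqref{eq:class}, so $\Fs\subseteq\Fd$. A subadditive $f$ satisfies $|f(x\pm y)-f(x)|\le f(y)$, which gives \eqref{eq:class}.

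For the last claim let $\ell=f^{1/p}$. Since $\ell(x)$ is nondecreasing and $\ell(x)/x$ is nonincreasing, $\ell(x+y)\le\ell(|x|+|y|)\le\ell(x)+\ell(y)$. Next suppose $E=\sum_ix_i^2>0$, and put $s=\lfloor\sqrt E\rfloor\ge\max_i|x_i|$. As $f(x)/x^2$ is also nonincreasing, $f(u)\le f(s)(1+u^2/s^2)$ for all $u$. Hence
\[
\E f\Bigl(\sum_i\sigma_ix_i\Bigr)\le f(s)\Bigl(1+\frac E{s^2}\Bigr)\le 2\sum_ix_i^2\,\frac{f(s)}{s^2}\le2\sum_if(x_i).\qedhere
\]
\end{proof}

\subsection{Formal Statement of New Results}

\begin{theorem}[Universal Difference Sketch]\label{thm:main}
For every $\kappa\ge1$ there is a linear sketch of
\[
O\bigl(\kappa\,\epsilon^{-2}\log(2+\epsilon^2n)\log(nM)\bigr)
\]
bits, random seed included, with the following property. For each $\x\in\{-M,\dots,M\}^n$ and each function listed below, it returns a $(1\pm\epsilon)$-approximation of the moment with probability at least $2/3$.
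\begin{description}
\item[Second differences] Any $f\in\Fd$. In particular, any $f\in\Fs$ and any subadditive $f$.
\item[Powers of lengths] Any $f\in\Fp$ with $K/(2-p)\le\kappa$.
\item[Signed combination] Any $f-g$, where $f$ and $g$ are finite sums of the functions above and $f+g\le H(f-g)$ on $[M]$ for a fixed constant $H\ge1$.
\end{description}
\end{theorem}

\begin{remark}
The case $\kappa=1$ implies both parts of Wang's theorem, without the conditions on $C_f$ and $\xi$. For growing $H$ the space is multiplied by $H^2$, as in \cite{Wang}. Each update changes one counter. For constant $\kappa$ and $H$, a query evaluates the function at $O(\epsilon^{-2}\log n)$ integers in $[-nM,nM]$ and needs no decomposition of it.
\end{remark}

\begin{theorem}[Simultaneous Estimation]\label{thm:all}
There is a linear sketch of $O(\epsilon^{-2}\log(2+\epsilon^2n)\log^2(nM))$ bits such that, for each $\x\in\{-M,\dots,M\}^n$, with probability at least $1-1/(nM)$ it returns $(1\pm\epsilon)$-approximations of $f(\x)$ for all $f\in\Fs$ at once. A query is specified by its pair $(c,\nu)$.
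\end{theorem}

For the lower bounds, let $\tau(x)$ be the exponent of the largest power of $2$ dividing $x\ne0$. Define $g_\star(x)=2^{-\tau(x)^2}$ and $g_\star(0)=0$. This function lies in $\Fs$ (Appendix~\ref{app:star}).

\begin{theorem}[Lower Bounds]\label{thm:lower}
Let $\epsilon\le1/320$ and $0<\delta\le1/3$. In each case below, if $k\le n$, then a one-pass turnstile algorithm needs
\[
\Omega\bigl(k\log(2n/k)\log M\bigr)
\]
bits. This holds even with a random oracle, and even if all intermediate vectors lie in $[-M,M]^n$.
\begin{description}
\item[Each harmonic] For each integer $t\ge0$ with $2^{t+1}\le M$, given at query time, the algorithm $(1\pm\epsilon)$-approximates $f_{\pi/2^t}(\x)$ with probability at least $1-\delta$. Here $k=\epsilon^{-2}\ln(2/\delta)$.
\item[One fixed function] We have $M\ge n$, and the algorithm $(1\pm\epsilon)$-approximates $g_\star(\x)$ with probability at least $1-\delta$. Again $k=\epsilon^{-2}\ln(2/\delta)$.
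\item[All harmonics] With probability at least $2/3$, the algorithm $(1\pm\epsilon)$-approximates $f_\gamma(\x)$ for all $\gamma>0$ at once. Here $k=\epsilon^{-2}\ln(3M)$.
\end{description}
\end{theorem}

The functions in the first case have $C_f\le1$ and $\xi(f,M)\ge M^{-2}$, so they belong to Wang's class. Thus, for constant $\kappa$, Theorem~\ref{thm:main} is optimal even on that class when $M\ge n^{\Omega(1)}$ and $2/\sqrt n\le\epsilon\le1/320$. By the second case, for $M\ge n$ the whole of $\Fd$ costs only a constant factor more than its single member $g_\star$. Table~\ref{tab} summarizes the results.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|}
\hline
guarantee & upper bound & lower bound\\\hline
each $f\in\Fs$ with $C_f/\xi\le\mathrm{poly}(n)$ & $O(\epsilon^{-2}\log^2n)$ \cite{Wang} & $\Omega(\epsilon^{-2}\log^2n)$ \textbf{(new)}\\
each $f\in\Fd$ & $O(\epsilon^{-2}\log^2n)$ \textbf{(new)} & $\Omega(\epsilon^{-2}\log^2n)$ \textbf{(new)}\\
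all $f\in\Fs$ at once & $O(\epsilon^{-2}\log^3n)$ \textbf{(new)} & $\Omega(\epsilon^{-2}\log^3n)$ \textbf{(new)}\\\hline
\end{tabular}
\caption{Space in bits for $M=n^{\Theta(1)}$ and $n^{-0.49}\le\epsilon\le1/320$.}\label{tab}
\end{table}

\subsection{Related Work}

The closest work is \cite{Wang}, and we take two ideas from it. One is to apply $f$ directly to cells that contain collisions. The other is that three cells are needed to keep the variance bounded. Our kernel $T$ below is a sign-averaged form of the kernel in Wang's ``time-domain'' estimator. That estimator is analyzed one harmonic at a time, which is not possible for our classes.

Pettie and Wang \cite{PW} obtain $O(\epsilon^{-2}\log^2n)$ bits for any L\'evy--Khintchine exponent whose moment lies in a polynomial range, using a sketch that depends on the function. Gribelyuk, Lin, Woodruff, Yu, and Zhou \cite{GLWYZ} give adversarially robust algorithms in $\mathrm{poly}(\epsilon^{-1},\log n)$ space for Bernstein functions of $x^2$. Andoni, Krauthgamer, and Onak \cite{AKO} showed that type inequalities govern the sketching of sums of norms. Their precision sampling bounds have higher powers of $1/\epsilon$. Harmonic moments are Laplacian eigenvalues of abelian Cayley graphs, whose offline sparsification is studied in \cite{BKMT}.

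Several of our tools are standard. The counter layout combines the levels and stochastic averaging of \cite{FM} with the random signs of \cite{AMS,CCF}. The telescoping sum is Richardson extrapolation used in the manner of multilevel Monte Carlo \cite{Giles}. Lemma~\ref{lem:glaeser} is a discrete form of Glaeser's inequality \cite{Glaeser}, and our use of Nisan's generator follows \cite{Indyk}. Lower bounds by augmented indexing over geometric scales appear in \cite{KNW}, and with the factor $\log(1/\delta)$ in \cite{JW}. Our reduction uses two independent families of scales, namely multiplicities and digits.

\section{Second and Third Differences}\label{sec:diff}

For $g:\Z\to\mathbb R$ define $\Delta_yg(x)=\frac12(g(x+y)+g(x-y))-g(x)$. These operators commute, preserve evenness, and satisfy $\|\Delta_yg\|_\infty\le2\|g\|_\infty$. Condition \eqref{eq:class} reads $\|\Delta_yf\|_\infty\le f(y)$, and the loss from Section~\ref{sec:insight} is $D(x,y)=f(y)-\Delta_yf(x)=-\Delta_x\Delta_yf(0)$. Define the symmetric function
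\[
T(x,y,z)=\Delta_x\Delta_y\Delta_zf(0).
\]
We use three expressions for it. In the first, $\E_\pm$ averages over all choices of the signs.
\begin{align}
T(x,y,z)&=f(x)+f(y)+f(z)-\E_\pm\bigl[f(x\pm y)+f(x\pm z)+f(y\pm z)\bigr]+\E_\pm f(x\pm y\pm z)\label{eq:T1}\\
&=\Delta_y\Delta_zf(x)-\Delta_y\Delta_zf(0)\label{eq:T2}\\
&=D(x,y)+D(x,z)-\tfrac12D(x,y+z)-\tfrac12D(x,y-z).\label{eq:T3}
\end{align}
The first two follow from evenness. The third follows from $\Delta_y\Delta_z=\frac12(\Delta_{y+z}+\Delta_{y-z})-\Delta_y-\Delta_z$.

\begin{lemma}\label{lem:diff}
If $f\in\Fd$, then $D\ge0$, inequality \eqref{eq:type} holds with $K=1$, and
\begin{align}
|T(x,y,z)|&\le4\min\{f(x),f(y),f(z)\},\label{eq:min}\\
\bigl(D(x+z,y)-D(x,y)\bigr)^2&\le16f(z)D(x,y)+32f(z)^2.\label{eq:self}
\end{align}
If $f\in\Fd$ or $f\in\Fp$, then
\begin{equation}\label{eq:cs}
f(x+z)\le2f(x)+2f(z)\qquad\text{and}\qquad|f(x+z)-f(x)-f(z)|\le5\sqrt{f(x)f(z)}.
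\end{equation}
\end{lemma}
\begin{proof}
Let $f\in\Fd$. Then $D(x,y)=f(y)-\Delta_yf(x)\ge0$. This gives the first half of \eqref{eq:cs}. It also gives \eqref{eq:type} with $K=1$, by averaging over one sign at a time. Next, $|T(x,y,z)|\le4\|\Delta_zf\|_\infty\le4f(z)$, and \eqref{eq:min} follows by symmetry.

Lemma~\ref{lem:glaeser} states that if $g\ge0$ and $\|\Delta_zg\|_\infty\le b$, then $|g(x+z)-g(x)|\le2\sqrt{bg(x)}+2b$. For $g=D(\cdot,y)$ we have $\Delta_zg=-\Delta_y\Delta_zf$, so we may take $b=2f(z)$. Squaring gives \eqref{eq:self}. For the second half of \eqref{eq:cs}, assume by symmetry that $f(z)\le f(x)$, and take $g=f$ and $b=f(z)$. The left side is then at most $2\sqrt{f(x)f(z)}+3f(z)\le5\sqrt{f(x)f(z)}$.

If $f\in\Fp$, then $\sqrt f=(f^{1/p})^{p/2}$ is subadditive. So $\sqrt{f(x+z)}$ lies between $|\sqrt{f(x)}-\sqrt{f(z)}|$ and $\sqrt{f(x)}+\sqrt{f(z)}$, and squaring gives \eqref{eq:cs}.
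\end{proof}

\section{The \Tower{} Sketch}\label{sec:tower}

Call $f$ \emph{admissible} if $f\in\Fd$, in which case we set $K=1$, or if $f\in\Fp$ with $K/(2-p)\le\kappa$. Either way \eqref{eq:type} holds and $K\le\kappa$. Throughout this section $f$ is admissible and all random choices are fully independent.

\begin{definition}
Let $L=\lceil2\log_2n\rceil$. Each $v\in[n]$ receives a \emph{label} consisting of a level $j_v\in[L+1]$, a uniform column $c_v\in[4]$, and a uniform sign $\sigma_v$. The level satisfies $\pr(j_v=j)=2^{-j}$ for $j\le L$ and $\pr(j_v=L+1)=2^{-L}$. A \Tower{} stores the cells
\[
X_{j,c}=\sum_{v:\ j_v=j,\ c_v=c}\sigma_v\x_v .
\]
The update $(v,z)$ adds $\sigma_vz$ to $X_{j_v,c_v}$. With column totals $Y_c=\sum_{j=1}^{L+1}X_{j,c}$, the estimator is
\[
U=R+\sum_{j=1}^L2^jQ_j,
\]
where
\begin{align*}
R&=2\sum_{c=1}^4f(Y_c)-f(Y_1+Y_2)-f(Y_3+Y_4),\\
Q_j&=2\,T(X_{j,1},X_{j,2},X_{j,3})+T(X_{j,1},X_{j,2},X_{j,3}+X_{j,4}).
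\end{align*}
\end{definition}

A \emph{cell sum of rate $t$} is a sum of distinct cells, with fixed coefficients $\pm1$, such that an index lands in one of these cells with probability $t$. It has the same distribution as $S_t$ from Section~\ref{sec:insight}. Cell sums are \emph{disjoint} if they share no cell.

\begin{lemma}\label{lem:cells}
We have $\psi(t)\le Ktf(\x)$ and $|\phi(t)-f(\x)|\le Kntf(\x)$. If $B,C$ are disjoint cell sums of rates $r,s$, then $\E f(B)f(C)\le K^2rsf(\x)^2$.
\end{lemma}
\begin{proof}
Condition on the set $I$ of indices kept in $S_t$, and let $W_I=\sum_{v\in I}f(\x_v)$. The mean of $f(S_t)$ over the signs lies in $[0,KW_I]$, and it equals $W_I$ when $|I|\le1$. The first two claims follow from $\E W_I=tf(\x)$ and $\E[W_I;\,|I|\ge2]\le nt^2f(\x)$.

Given the index sets $I,I'$ of $B,C$, the two sums use independent signs. Hence $\E f(B)f(C)\le K^2\,\E W_IW_{I'}=K^2rs\sum_{u\ne v}f(\x_u)f(\x_v)$.
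\end{proof}

\subsection{Telescoping}

\begin{lemma}[mean of $U$]\label{lem:mean}
$|\E U-f(\x)|\le Kf(\x)/n$.
\end{lemma}
\begin{proof}
A cell at level $j\le L$ has rate $t=2^{-j-2}$. By \eqref{eq:T1},
\begin{align*}
\E Q_j&=2\bigl[3\psi(t)-3\psi(2t)+\psi(3t)\bigr]+\bigl[2\psi(t)-2\psi(3t)+\psi(4t)\bigr]\\
&=8\psi(t)-6\psi(2t)+\psi(4t).
\end{align*}
Put $\rho(t)=2\phi(t)-\phi(2t)$. Since $2^j=1/(4t)$, we get $2^j\E Q_j=\rho(t)-\rho(2t)$. Also $\E R=8\psi(1/4)-2\psi(1/2)=\rho(1/4)$. The sum telescopes to $\E U=\rho(2^{-L-2})$. By Lemma~\ref{lem:cells}, this is within $Kn2^{-L}f(\x)\le Kf(\x)/n$ of $f(\x)$.
\end{proof}

\subsection{The Influence of One Coordinate}

The next lemma is the center of the analysis. Its bound does not depend on the number of levels.

\begin{lemma}\label{lem:influence}
For $z\in\Z$ and $j\le L$, let $e_j(z)$ be the maximum of
\[
\E\bigl(T(A+z,B,C)-T(A,B,C)\bigr)^2
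\]
over all triples of disjoint nonempty cell sums $A,B,C$ from level $j$. Then
\[
\sum_{j=1}^L2^je_j(z)\lesssim\kappa f(z)f(\x).
\]
\end{lemma}
\begin{proof}
Write $w=f(z)$, $\lambda=f(\x)$, $e_j=e_j(z)$, and $G=T(A+z,B,C)-T(A,B,C)$.

\medskip\noindent\underline{Case $f\in\Fd$.}
By \eqref{eq:min}, $G^2\le64f(B)f(C)$. Lemma~\ref{lem:cells} then gives
\begin{equation}\label{eq:sparse}
e_j\lesssim4^{-j}\lambda^2 .
\end{equation}
This suffices at sparse levels. For dense levels, \eqref{eq:T3} and \eqref{eq:self} give
\[
G^2\lesssim w^2+w\sum_{Y\in\{B,\,C,\,B+C,\,B-C\}}D(A,Y).
\]
Let $t=2^{-j-2}$. The cell sums $A$ and $Y$ are disjoint, with rates $at$ and $bt$ for positive integers satisfying $a+b\le4$. Therefore
\[
\E D(A,Y)=\psi(at)+\psi(bt)-\psi((a+b)t).
\]
Since $D\ge0$, this identity shows that $i\mapsto\psi(it)$ is subadditive on $\{0,\dots,4\}$. Thus $\psi(at)+\psi(bt)\le(a+b)\psi(t)$ and $\psi(4t)\le\psi((a+b)t)+(4-a-b)\psi(t)$. Together these give
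\[
\E D(A,Y)\le4\psi(t)-\psi(4t)=2^{-j}d_j,\qquad\text{where }d_j=\phi(2^{-j-2})-\phi(2^{-j})\ge0.
\]
Hence $e_j\lesssim w^2+2^{-j}wd_j$. The $d_j$ telescope and $0\le\phi\le\lambda$, so $\sum_jd_j\le2\lambda$. Combining this with \eqref{eq:sparse},
\[
\sum_j2^je_j\lesssim w\sum_jd_j+\sum_j\min\{2^jw^2,\,2^{-j}\lambda^2\}\le2w\lambda+4w\lambda.
\]
The last sum vanishes if $w\lambda=0$. Otherwise it splits at $2^j=\lambda/w$ into two geometric series.

\medskip\noindent\underline{Case $f\in\Fp$.}
Let $\ell=f^{1/p}$ and $S=\ell(A)+\ell(B)+\ell(C)+\ell(z)$. By \eqref{eq:T2}, $G=\Delta_B\Delta_Cf(A+z)-\Delta_B\Delta_Cf(A)$. This evaluates $f$ only at points $u$ with $\ell(u)\le S$. If two such points differ by $\pm y$, their $f$-values differ by at most $pS^{p-1}\ell(y)$. For each $y\in\{z,B,C\}$, the quantity $G$ is a combination of $O(1)$ such differences with bounded coefficients. Hence $|G|\lesssim S^{p-1}\min\{\ell(z),\ell(B),\ell(C)\}$.

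Put $\theta=2/p-1\in(0,1]$, $F=\max\{f(A),f(B),f(C)\}$, and $F_0=\min\{f(B),f(C)\}$. Squaring the last bound gives
\[
G^2\lesssim(F+w)^{1-\theta}\min\{w,F_0\}^{1+\theta}.
\]
Let $\mu_j=K2^{-j}\lambda$. Lemma~\ref{lem:cells} gives $\E F\le\mu_j$, so Jensen's inequality yields
\[
e_j\lesssim(\mu_j+w)^{1-\theta}w^{1+\theta}.
\]
Since $F_0\le F$, we also have $G^2\lesssim FF_0+w^{1-\theta}F_0^{1+\theta}$. Moreover $F_0^2\le FF_0\le f(A)f(B)+f(B)f(C)$. By Lemma~\ref{lem:cells} and Jensen's inequality again,
\[
e_j\lesssim\mu_j^2+w^{1-\theta}\mu_j^{1+\theta}.
\]
If $w\lambda=0$, one of the two bounds gives $e_j=0$. Otherwise use the first when $\mu_j\ge w$ and the second when $\mu_j<w$, to obtain
\[
2^je_j\lesssim Kw\lambda\,\min\{w/\mu_j,\ \mu_j/w\}^{\theta}.
\]
The sum over $j$ is $\lesssim Kw\lambda/\theta\le2\kappa w\lambda$.
\end{proof}

\begin{lemma}[variance of $U$]\label{lem:var}
$\var U\lesssim\kappa\sum_{u\ne v}f(\x_u)f(\x_v)$.
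\end{lemma}
\begin{proof}
We use the Efron--Stein inequality \cite[Theorem~3.1]{BLM} in the following form. If $U$ is a function of independent labels, and $U_v$ is any function of the labels other than that of $v$, then $\var U\le\sum_v\E(U-U_v)^2$.

Fix $v$. Primes will denote quantities computed after $\x_v$ is replaced by $0$. They are independent of the label of $v$. Put $w=f(\x_v)$, $\lambda=f(\x)-w$, and $U_v=U'+w$. Condition on the label $(j,c,\sigma_v)$ of $v$, and let $z=\sigma_v\x_v$. Only one cell differs from its primed version, so
\[
U-U_v=(R-R'-w)+2^j(Q_j-Q_j'),
\]
where the last term is absent if $j=L+1$.

Let $P$ be whichever of $Y_1'+Y_2'$ and $Y_3'+Y_4'$ contains column $c$. Then
\[
R-R'-w=2\bigl[f(Y_c'+z)-f(Y_c')-w\bigr]-\bigl[f(P+z)-f(P)-w\bigr].
\]
By \eqref{eq:cs} and Lemma~\ref{lem:cells}, its second moment is $\lesssim Kw\lambda$.

In each of the two terms of $Q_j$, at most one argument of the symmetric function $T$ moves, and it moves by $z$. So the conditional second moment of $Q_j-Q_j'$ is at most $9e_j'(z)$. Level $j$ has probability $2^{-j}$, independently of the sign. Averaging over the label therefore bounds the second moment of the last term by $9\,\E_{\sigma_v}\sum_j2^je_j'(z)$. This is $\lesssim\kappa w\lambda$ by Lemma~\ref{lem:influence}. Summing over $v$ proves the lemma.
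\end{proof}

\subsection{Many Towers}

Lemma~\ref{lem:var} has no diagonal terms $f(\x_v)^2$. We can therefore reduce the variance by splitting the coordinates among several towers. Add to each label a uniform tower number $b_v\in[m]$, and send coordinate $v$ only to tower $b_v$. Let $V_f$ be the sum of the $m$ estimators. Note that $V_f$ is linear in $f$.

\begin{theorem}[$m$ towers]\label{thm:mse}
If $f$ is admissible and $\kappa\le m\le n$, then $\E(V_f-f(\x))^2\lesssim(\kappa/m)f(\x)^2$.
\end{theorem}
\begin{proof}
Given the tower numbers, the $m$ estimators are independent. By Lemma~\ref{lem:mean}, the conditional bias is at most $\kappa f(\x)/n$. By Lemma~\ref{lem:var}, the conditional variance is $\lesssim\kappa\sum_{u\ne v,\ b_u=b_v}f(\x_u)f(\x_v)$. A pair shares a tower with probability $1/m$, and $\kappa^2/n^2\le\kappa/m$.
\end{proof}

\begin{remark}
Sections~\ref{sec:diff} and~\ref{sec:tower} use only that $\Z$ is an abelian group. Theorem~\ref{thm:mse} therefore holds for coordinates in any abelian group, with one group element per cell.
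\end{remark}

\section{Proof of the Main Theorem}\label{sec:main}

It remains to store the labels and cells compactly. We use Nisan's generator \cite{Nisan}. Given $n,b,W$ and $\beta\in(0,1)$, it expands a seed of $O(\log n\cdot(b+\log(nW/\beta)))$ bits into $n$ blocks of $b$ bits, each computable with $O(\log n)$ hash evaluations. Consider any program that reads the blocks once, in order, and has at most $W$ states between blocks. The distribution of its final state is within total variation distance $\beta$ of the distribution under uniform blocks.

\begin{lemma}\label{lem:space}
Let $m$ be a power of two with $\kappa\le m\le n$. The bound of Theorem~\ref{thm:mse} can be achieved with $O(m\log(2n/m)\log(nM))$ bits, seed included.
\end{lemma}
\begin{proof}
A label is determined by $O(\log n)$ uniform bits. Take the labels from the generator with $W=(2nM+1)^2$ and $\beta=n^{-9}$. The seed has $O(\log n\log(nM))$ bits.

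By \eqref{eq:T1} we can write $V_f=\sum_i\alpha_if(Z_i)$. Here the $\alpha_i$ are fixed numbers with $\sum_i|\alpha_i|\lesssim m2^L\lesssim n^3$, and each $Z_i$ is a signed sum of distinct coordinates. Applying $f(x+z)\le2f(x)+2f(z)$ along a balanced binary tree shows that $f(Z_i)\le2nf(\x)$ always. For fixed $\x$, any pair $(Z_i,Z_{i'})$ can be computed from the labels with $W$ states. Expanding the square, we see that the generator changes $\E(V_f-f(\x))^2$ by $\lesssim\beta n^8f(\x)^2\le f(\x)^2/m$. This error is relative to $f(\x)^2$, so no lower bound on $f(\x)$ is needed.

Let $L_0=\lceil\log_2(n/m)\rceil$, and call $v$ \emph{deep} if $j_v>L_0$. With independent labels the expected number of deep indices is at most $m$. This number can be computed with $n+1$ states, so under the generator it exceeds $4m$ with probability at most $1/4+\beta\le1/2$. Before the stream begins, redraw the seed until there are at most $4m$ deep indices. This conditioning at most doubles the mean squared error.

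Store the first $L_0$ levels of all towers in an array. Store the at most $4m$ cells that receive deep indices in a dictionary, with addresses of $O(\log n)$ bits. Keep every cell modulo $2nM+1$, which determines its final value. The total is $O(m(L_0+1)\log(nM))$ bits. This also covers the seed, because $m(L_0+1)\ge\log_2m+L_0\ge\log_2n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $m$ be the least power of two that is at least $C\kappa H^2\epsilon^{-2}$, for a large absolute constant $C$. If $m>n$, store $\x$ itself modulo $2M+1$, which is within the stated space. Otherwise use Lemma~\ref{lem:space}.

Let $f,g$ be finite sums of admissible functions with $f+g\le H(f-g)$ on $[M]$. The first two parts of the theorem are the case $g=0$. By linearity and the triangle inequality in $L^2$,
\[
\sqrt{\E\bigl(V_{f-g}-(f-g)(\x)\bigr)^2}\ \lesssim\ \sqrt{\kappa/m}\,\bigl(f(\x)+g(\x)\bigr)\ \le\ \frac{\epsilon}{\sqrt C}\,(f-g)(\x).
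\]
For large $C$, Markov's inequality applied to the squared error bounds the failure probability by $1/16$. If the moment is zero, the estimate is zero with probability one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Take an even number $r$ of independent copies of the sketch above, with $\kappa=H=1$. Each fails on any fixed member of $\Fs$ with probability at most $1/16$. Let $V^{(i)}_\gamma$ be the estimate of $f_\gamma(\x)$ from copy $i$. The estimator evaluates $f_\gamma$ only at integers in $[-nM,nM]$. Hence
\[
\bigl(V^{(i)}_\gamma-f_\gamma(\x)\bigr)^2-\epsilon^2f_\gamma(\x)^2=P_i(\cos\gamma)
\]
for a polynomial $P_i$ of degree at most $2nM$. The bad set $B_i=\{u\in[-1,1]:P_i(u)>0\}$ is relatively open and has at most $2nM+1$ components.

Say that copy $i$ \emph{fails after} $\alpha$ if $B_i\supseteq(\alpha,\alpha+\eta)$ for some $\eta>0$. For a fixed $\alpha\in[-1,1)$, Fatou's lemma bounds the probability of this by $\liminf_{l\to\infty}\pr(\alpha+1/l\in B_i)\le1/16$.

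Suppose some $u$ lies in $r/2$ of the bad sets. Among their components containing $u$, take one whose left endpoint $\alpha$ is largest, and say it belongs to copy $i$. Then $r/2-1$ other copies fail after $\alpha$. The endpoints of $B_i$ are independent of the other copies. A union bound over $i$, the endpoints of $B_i$, and the sets of other copies bounds the probability that such a $u$ exists by
\[
r(2nM+1)\,2^r\,16^{-(r/2-1)}=16r(2nM+1)2^{-r}.
\]
The median estimate $\widehat V$ for the function $x^2$ fails with probability at most $2^r16^{-r/2}=2^{-r}$. For a suitable $r=O(\log(nM))$, the two probabilities total at most $1/(nM)$.

Outside these events, $\widehat V$ and all the medians $\widehat V_\gamma=\operatorname{median}_iV^{(i)}_\gamma$ are $(1\pm\epsilon)$-approximations. The map $\gamma\mapsto\widehat V_\gamma$ is continuous. So $c\widehat V+\int\widehat V_\gamma\,\nu(d\gamma)$ is a $(1\pm\epsilon)$-approximation of $f(\x)$ for every $f\in\Fs$.
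\end{proof}

\section{Lower Bounds}\label{sec:lower}

One reduction proves all three cases of Theorem~\ref{thm:lower}. It uses a prime $q\le M$. In the first two cases take $q=2$. In the third take a prime $q\in(M/2,M]$ and set $\delta=1/3$. In every case $k/2\le\epsilon^{-2}\ln(q/\delta)\le k$. Put
\[
\eta=160\epsilon\le\tfrac12,\qquad d=\bigl\lceil\eta^{-2}\max\{2048,\ \tfrac14\ln(q/\delta)\}\bigr\rceil .
\]
Then $k\lesssim d\le k\le n$, and
\begin{equation}\label{eq:params}
\eta^2d\ge2048,\qquad e^{4\eta^2d}\lesssim q/\delta .
\end{equation}
Let $\Sigma=\{0,\dots,q-1\}$ and $\mathcal A=\{1,\dots,\lfloor q/2\rfloor\}$. For $a\in\mathcal A$ and $u\in\Z^d$, write $\Phi_a(u)=\sum_{i=1}^df_{2\pi a/q}(u_i)$.

\subsection{Separating Two Codewords}

A Hamming ball of radius $d/4$ in $\Sigma^d$ has at most $2^{0.82d}(q-1)^{d/4}\le q^{7d/8}$ points. A greedy choice therefore gives a code $\mathcal C\subseteq\Sigma^d$ with distance at least $d/4$ and $|\mathcal C|\ge q^{d/8}$.

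\begin{lemma}\label{lem:separate}
There is an absolute constant $c_0>0$ such that, for all distinct $z,z'\in\mathcal C$ and all reals $(c_a)_{a\in\mathcal A}$, a uniform $y\in\Sigma^d$ satisfies
\[
\pr\Bigl(\exists a\in\mathcal A:\ |\Phi_a(z-y)-\Phi_a(z'-y)+c_a|>10\epsilon d\Bigr)\ge c_0\delta .
\]
\end{lemma}
\begin{proof}
Define
\[
\zeta_{a,i}=\pm\Bigl(\cos\frac{2\pi a(z_i'-y_i)}q-\cos\frac{2\pi a(z_i-y_i)}q\Bigr),
\]
with the plus sign if $c_a\ge0$ and the minus sign otherwise. The event in the lemma holds whenever $\sum_i\zeta_{a,i}>10\epsilon d=\eta d/16$ for some $a$. Clearly $|\zeta_{a,i}|\le2$. By orthogonality of characters, $\E\zeta_{a,i}=0$. Likewise $\E\zeta_{a,i}\zeta_{a',i}=0$ for distinct $a,a'\in\mathcal A$, since $a\not\equiv\pm a'\pmod q$.

Let $h\ge d/4$ be the Hamming distance between $z$ and $z'$, and let $s_a=\sum_i\E\zeta_{a,i}^2$. If $q=2$, then $s_1=4h$. If $q$ is odd, then $s_a=\Phi_a(z-z')\le2h$, and the average of $s_a$ over $\mathcal A$ is $hq/(q-1)\ge h$. Either way, at least a third of the $a\in\mathcal A$ have $s_a\ge h/2\ge d/8$. There are at least $q/9$ such values. Lemma~\ref{lem:riesz}, applied to them, bounds the probability from below by $\frac14(1+9e^{4\eta^2d}/q)^{-1}$. By \eqref{eq:params} this is $\gtrsim\delta$.
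\end{proof}

\subsection{Encoding by Digits and Multiplicities}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Taking medians of $r$ independent copies lowers the failure probability to at most $(4\delta(1-\delta))^{r/2}\le4\delta(8/9)^{r/2-1}$. This also works for the simultaneous guarantee, since a majority of entirely correct copies makes every median correct. At the cost of a constant factor in space, we may therefore assume that the failure probability is at most $\delta'=c_0\delta/5$. Let $s$ be the resulting space and $\omega$ all of the algorithm's randomness.

\medskip\noindent\underline{Encoding.}
Let $N=\lfloor\log_qM\rfloor$ and $J=\lfloor\log_2(1+n/d)\rfloor$. Both are at least $1$. Alice holds independent uniform codewords $Z^{t,j}\in\mathcal C$ for $0\le t<N$ and $0\le j<J$. She uses $J$ disjoint groups of coordinates. For each $i\in[d]$, group $j$ contains $2^j$ coordinates with the value
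\[
\sum_{t=0}^{N-1}q^tZ_i^{t,j}\in[0,M).
\]
This uses $d(2^J-1)\le n$ coordinates. She streams the vector and sends the memory state to Bob.

Order the pairs $(t,j)$ by increasing $t$, and for equal $t$ by decreasing $j$. We claim that Bob can recover $Z^{t,j}$ with probability at least $1/2$ from the state, $\omega$, and the earlier codewords.

\medskip\noindent\underline{Decoding.}
For each $y\in\Sigma^d$, Bob resumes the algorithm from Alice's state. He subtracts the contributions of all earlier codewords. For each $i$, he also subtracts $q^ty_i$ from the coordinates of group $j$ that correspond to $i$. Every entry stays in $[-M,M]$, and the resulting vector $\x^y$ consists of multiples of $q^t$. Digits above position $t$ do not affect $f_\gamma$ when $\gamma=2\pi a/q^{t+1}$. Hence, for $a\in\mathcal A$,
\[
2^{-j}f_{2\pi a/q^{t+1}}(\x^y)=\Phi_a(Z^{t,j}-y)+\sum_{j'<j}2^{j'-j}\Phi_a(Z^{t,j'}).
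\]
This quantity is at most $4d$, and its last sum does not depend on $y$.

In the first case of the theorem, $\mathcal A=\{1\}$ and the only frequency needed is $\pi/2^t$. In the third case all frequencies are estimated at once. So in both cases Bob obtains estimates $E_a(y)$ of the displayed quantities. For each fixed $y$, they all have error at most $4\epsilon d$, except with probability $\delta'$.

In the second case we decode only the digits $t$ with $4^t\ge n$. Since $M\ge n\ge k\ge2^8$, there are at least $\frac12\log_2M-2\ge\frac14\log_2M$ of them. All entries of $\x^y$ are multiples of $2^t$, so
\[
0\le2^{t^2+1}g_\star(\x^y)-f_{\pi/2^t}(\x^y)\le n4^{-t}\le1.
\]
Rescaling the estimate of $g_\star(\x^y)$ thus gives $E_1(y)$ with error at most $4\epsilon d+2$, except with probability $\delta'$. This error is at most $5\epsilon d$, because \eqref{eq:params} gives $\epsilon d\ge4096/160$.

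Call $z\in\mathcal C$ \emph{plausible} if there are reals $(c_a)$ such that, for all but a $2\delta'$ fraction of the $y$,
\[
|E_a(y)-\Phi_a(z-y)-c_a|\le5\epsilon d\qquad\text{for every }a\in\mathcal A .
\]
By Markov's inequality, $Z^{t,j}$ is plausible with probability at least $1/2$. Two distinct plausible codewords would contradict Lemma~\ref{lem:separate}, since $4\delta'<c_0\delta$. Bob outputs the plausible codeword if there is one, which proves the claim.

\medskip\noindent\underline{Counting.}
Consider the mutual information between the state and a decoded codeword, given $\omega$ and the earlier codewords. By Fano's inequality it is at least $\frac12\log_2|\mathcal C|-1\ge\frac d{32}\log_2q$. By the chain rule, these terms sum to at most $s$. In every case $\Omega(NJ)$ codewords are decoded, so
\[
s\gtrsim NJd\log q\gtrsim k\log(2n/k)\log M.\qedhere
\]
\end{proof}

\section{Conclusion}

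In the usual range of parameters, $\Theta(\epsilon^{-2}\log^2n)$ bits are necessary and sufficient for universal estimation of harmonic moments. The same space suffices for every function whose second differences are largest at the origin. Simultaneous correctness on $\Fs$ costs exactly one more logarithm.

Our bounds leave a gap between $\log M$ and $\log(nM)$ when $M=n^{o(1)}$. We also do not know whether the one-sided condition $D\ge0$, which admits functions such as $\min(x^2,a)$, is enough for the space of Theorem~\ref{thm:main}. Our results concern optimal space and make no claim about the conjecture in \cite{Wang} on all functions tractable in polylogarithmic space.

\appendix

\section{Example Functions}

\subsection{The Fast-Dropping Function $g_\star$}\label{app:star}

For $x\in\Z$ we have
\[
g_\star(x)=\sum_{t\ge0}\bigl(2^{-t^2}-2^{-(t+1)^2}\bigr)\mathbf 1[2^{t+1}\nmid x],\qquad \mathbf 1[r\nmid x]=\frac1r\sum_{a=1}^{r-1}f_{2\pi a/r}(x).
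\]
So $g_\star\in\Fs$. However, $\xi(g_\star,M)=2^{-\lfloor\log_2M\rfloor^2}$ is smaller than any inverse polynomial in $M$. In the usual range of parameters, $g_\star$ is therefore covered by Theorem~\ref{thm:main} but not by Wang's theorem.

\subsection{A Subadditive Function Far from the Harmonic Class}\label{app:leg}

Set $P_1=1$. For $i\ge1$, choose a prime $q_i\equiv1\pmod4$ with $q_i\ge2^{P_i}$, and set $P_{i+1}=P_iq_i$. Let $\chi_i$ be the Legendre symbol modulo $q_i$, which is an even function. The \emph{depth} of $x\ne0$ is the largest $i$ with $P_i\mid x$. Define $g_{\rm Leg}(0)=0$ and
\[
g_{\rm Leg}(x)=\frac{3+\chi_i(x/P_i)}{2P_i}\in\Bigl\{\frac1{P_i},\frac2{P_i}\Bigr\}\qquad\text{for $x$ of depth $i$}.
\]

\begin{lemma}
The function $g_{\rm Leg}$ is subadditive. For every $M=P_{i+1}$ we have $g_{\rm Leg}(1)/g_{\rm Leg}(M)=M$. For the same $M$, if $f,g\in\Fs$ satisfy $f-g=g_{\rm Leg}$ and $f+g\le Hg_{\rm Leg}$ on $[M]$, then $H^2\ge M/(64\log_2M)$.
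\end{lemma}
\begin{proof}
Let $x,y\ne0$. If $x$ has smaller depth than $y$, then $g_{\rm Leg}(x+y)=g_{\rm Leg}(x)$. If both have depth $i$, then $g_{\rm Leg}(x+y)\le2/P_i\le g_{\rm Leg}(x)+g_{\rm Leg}(y)$. This proves subadditivity. Also $g_{\rm Leg}(1)=2$ and $g_{\rm Leg}(M)=2/M$.

Write $q=q_i$, $P=P_i$, $\chi=\chi_i$, and consider the linear functional
\[
\Gamma(F)=\sum_{x,y=0}^{q-1}\chi(x-y)F(P(x-y)).
\]
The symmetric circulant matrix $(\chi(x-y))$ has zero row sums. Its operator norm is $\sqrt q$, because its eigenvalues are Gauss sums. For $F=f_\gamma$ put $u_x=1-e^{\sqrt{-1}\,\gamma Px}$, and for $F(x)=x^2$ put $u_x=\sqrt2Px$. In both cases $F(P(x-y))=\frac12|u_x-u_y|^2$ and $|u_x|^2=2F(Px)$. Hence
\[
|\Gamma(F)|=\Bigl|\sum_{x,y}\chi(x-y)u_x\overline{u_y}\Bigr|\le2\sqrt q\sum_{x=1}^{q-1}F(Px).
\]
By taking positive combinations, the outer inequality holds for all $F\in\Fs$. Apply it to $f$ and $g$ to get
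\[
\frac{q(q-1)}{2P}=\Gamma(g_{\rm Leg})\le2\sqrt q\sum_{x=1}^{q-1}(f+g)(Px)\le\frac{4H\sqrt q\,(q-1)}P.
\]
So $H^2\ge q/64$. Finally, $q=M/P\ge M/\log_2M$.
\end{proof}

For this one function, the overheads of the sampling sketches and of signed harmonic combination are all at least $M^{1-o(1)}$ for infinitely many $M$. Theorem~\ref{thm:main} applies to it with $\kappa=1$.

\section{Mathematical Lemmas}

\begin{lemma}\label{lem:glaeser}
If $g:\Z\to[0,\infty)$ and $\|\Delta_zg\|_\infty\le b$, then $|g(x+z)-g(x)|\le2\sqrt{b\,g(x)}+2b$ for all $x$.
\end{lemma}
\begin{proof}
We may assume $b>0$, since the case $b=0$ follows by taking a limit. Let $a_l=g(x+lz)$, $s=(a_1-a_{-1})/2$, and $r_l=a_l-a_0-ls$. Then $r_0=0$, $|r_{\pm1}|\le b$, and $|r_{l+1}-2r_l+r_{l-1}|\le2b$. Summing twice gives $|r_l|\le bl^2$ for all $l\in\Z$.

Since $a_l$ and $a_{-l}$ are nonnegative, $l|s|\le a_0+bl^2$ for every $l\ge1$. Taking $l=\lfloor\sqrt{a_0/b}\rfloor+1$ gives $|s|\le2\sqrt{a_0b}+b$. Finally, $|a_1-a_0|\le|s|+b$.
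\end{proof}

The last lemma is a second moment argument with Riesz products.

\begin{lemma}\label{lem:riesz}
Let $y_1,\dots,y_d$ be independent and let $\mathcal A'$ be a nonempty finite set. For $a\in\mathcal A'$, let $\zeta_{a,i}$ be a function of $y_i$. Suppose that
\[
|\zeta_{a,i}|\le2,\qquad\E\zeta_{a,i}=0,\qquad\E\zeta_{a,i}\zeta_{a',i}=0\ \ (a\ne a'),\qquad\sum_i\E\zeta_{a,i}^2\ge d/8.
\]
If $0<\eta\le1/2$ and $\eta^2d\ge2048$, then the event $\mathcal E=\{\exists a:\sum_i\zeta_{a,i}>\eta d/16\}$ satisfies
\[
\pr(\mathcal E)\ge\frac1{4\,(1+e^{4\eta^2d}/|\mathcal A'|)}.
\]
\end{lemma}
\begin{proof}
Let $\Pi_a=\prod_i(1+\eta\zeta_{a,i})\ge0$, and let $\Pi$ be the average of the $\Pi_a$. By independence, $\E\Pi_a=1$, $\E\Pi_a\Pi_{a'}=1$ for $a\ne a'$, and $\E\Pi_a^2\le e^{4\eta^2d}$. Hence $\E\Pi^2\le1+e^{4\eta^2d}/|\mathcal A'|$.

Under the probability measure with density $\Pi_a$, the $y_i$ remain independent. The sum $\sum_i\zeta_{a,i}$ then has mean $\eta\sum_i\E\zeta_{a,i}^2\ge\eta d/8$ and variance at most $4d$. By Chebyshev's inequality, it is at most $\eta d/16$ with probability at most $1024/(\eta^2d)\le1/2$. Thus $\E[\Pi_a\mathbf 1_{\mathcal E}]\ge1/2$ for every $a$. Averaging over $a$ and applying Cauchy--Schwarz gives $1/4\le\E\Pi^2\cdot\pr(\mathcal E)$.
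\end{proof}

\end{document}
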